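# Newton Method with Adaptive Step-Size: A Short Convergence Proof by Nested Balls

Claude

*Autonomous unpublished manuscript*

**Abstract**

Polyak and Tremba proposed a step-size rule for Newton method for under-determined systems of equations. Assuming that the derivative is Lipschitz and uniformly non-degenerate on a ball, they obtained a convergence radius and explicit error bounds. Their proof treats the damped and the pure Newton iterations separately and then joins the estimates. We prove the same theorem, with the same constants and for arbitrary norms, by one induction that does not distinguish the two kinds of iterations. The argument also gives a convergence radius that is never smaller than theirs. It is the largest radius that keeps the iterates in the ball for all dimensions, all norms and all choices of the minimal-norm direction.

## 1 Introduction

Consider the equation

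$$P(x)=0, \tag{1}$$

where $P:\mathbb R^n\to\mathbb R^m$, $m\le n$. Both spaces carry arbitrary norms, dual norms are written $\|\cdot\|_*$, and matrices have the induced norm. Let $B(x,r)$ be the closed ball with center $x$ and radius $r$, and put $B_\rho=B(x_0,\rho)$, $0<\rho\le\infty$. Suppose that $P$ is differentiable on $B_\rho$ and that, for some $L,\mu>0$,

$$\|P'(x)-P'(y)\|\le L\|x-y\|,\qquad \forall x,y\in B_\rho, \tag{2}$$

$$\|P'(x)^Th\|_*\ge\mu\|h\|_*,\qquad \forall h\in\mathbb R^m,\ \forall x\in B_\rho. \tag{3}$$

The method of [Polyak & Tremba, 2017a] is

$$z_k\in\arg\min_{P'(x_k)z=P(x_k)}\|z\|,\qquad \gamma_k=\min\Big\{1,\frac{\mu^2}{L\|P(x_k)\|}\Big\},\qquad x_{k+1}=x_k-\gamma_kz_k. \tag{4}$$

Any minimizer $z_k$ is allowed, and $\gamma_k=1$ if $P(x_k)=0$. The purpose of this note is to simplify the proof of their convergence theorem for (4).

### 1.1 Pure and Damped Newton Methods

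Results under (2) and (3) are expressed through the increasing functions

$$H_k(\delta)=\sum_{\ell=k}^\infty\delta^{(2^\ell)},\qquad 0\le\delta<1.$$

We write $\Delta:[0,\infty)\to[0,1)$ for the inverse of $H_0$, and $c=H_0(1/2)\approx0.8164$.

The pure method, with $\gamma_k\equiv1$, converges if $\delta=L\|P(x_0)\|/(2\mu^2)<1$ and $2\mu H_0(\delta)/L<\rho$. This is the theorem of [Mysovskikh, 1949], as extended in [Polyak, 1964]. Damping removes the restriction $\delta<1$ when $\rho$ is large. The residual then falls by at least a fixed amount per step until quadratic convergence begins. A regularized Gauss-Newton scheme with the same behavior was studied in [Nesterov, 2007]. For Euclidean norms, [Yudin & Gasnikov, 2026] bound the length of the first phase from below for a wide class of methods. None of these results is used below.

### 1.2 The Two-Stage Proof

The theorem appears in [Polyak & Tremba, 2017a] with a sketch of proof. The detailed proof known to us, and the one with which we compare, is that of [Polyak & Tremba, 2017b, Theorem 3]. It has five parts.

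1. All iterates are provisionally assumed to lie in $B_\rho$.
2. The trajectory is cut at the unknown index $\bar k$ where damping ends, and the residual is estimated on each side.
3. A Cauchy estimate after $\bar k$ gives a limit $x_*$, and $\|x_k-x_*\|$ is estimated on each side.
4. The index $\bar k$ is replaced by its upper bound $k_{\max}$. For $\bar k\le k<k_{\max}$ this means passing from second-stage bounds to first-stage bounds.
5. The provisional assumption is justified by estimating $\|x_k-x_0\|$, separately for a damped and an undamped start.

### 1.3 Majorants and Nested Balls

We use the fact that the length of a step and the next residual are bounded by non-decreasing functions of the current residual, whether or not the step is damped. Every trajectory can therefore be compared, index by index, with one scalar sequence known in advance. This sequence supplies radii $r_k$ for which the balls $B(x_k,r_k)$ are nested.

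The index $\bar k$ is never introduced, so the cut in part 2 and all of part 4 disappear. One inclusion of balls replaces parts 1, 3 and 5. Two cases remain only in the arithmetic, because the statement of the theorem is piecewise.

The tools are classical. Scalar majorants are due to Kantorovich, see [Kantorovich & Akilov, 1982] and the short account [Ortega, 1968]. Measuring the remaining distance by summing iterates of a scalar function is the idea of nondiscrete induction [Pták, 1976]. The one-step estimate is that of Polyak and Tremba, and the bound on $\|z_k\|$ behind it goes back to Banach; we prove both. What we add is the use of these tools to avoid the stages, together with the exact radius of Sections 2.3 and 2.4.

## 2 Convergence of Newton Method by One Induction

**Theorem** ([Polyak & Tremba, 2017a])**.** *Assume* (2), (3) *and*

$$\|P(x_0)\|\le\begin{cases}\dfrac{2\mu^2}{L}\,\Delta\Big(\dfrac{L\rho}{2\mu}\Big), & \rho\le\dfrac{2\mu c}{L},\\[3mm] \dfrac{\mu^2}{L}\Big(1+\dfrac12\Big\lfloor\dfrac{L\rho}{\mu}-2c\Big\rfloor\Big), & \rho>\dfrac{2\mu c}{L}.\end{cases} \tag{5}$$

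*Put $k_{\max}=\max\{0,\lceil 2L\|P(x_0)\|/\mu^2\rceil-2\}$. Then the iterates* (4) *are well defined, stay in $B_\rho$ and converge to a solution $x_*$ of* (1). *Moreover, $\gamma_k=1$ for $k\ge k_{\max}$, and*

$$\|P(x_k)\|\le\begin{cases}\|P(x_0)\|-\dfrac{\mu^2}{2L}k, & k<k_{\max},\\[3mm] \dfrac{2\mu^2}{L}\,2^{-(2^{k-k_{\max}})}, & k\ge k_{\max},\end{cases} \tag{6}$$

$$\|x_k-x_*\|\le\begin{cases}\dfrac{\mu}{L}\,(k_{\max}-k+2c), & k<k_{\max},\\[3mm] \dfrac{2\mu}{L}\,H_{k-k_{\max}}\Big(\dfrac12\Big), & k\ge k_{\max}.\end{cases} \tag{7}$$

For $\rho=\infty$ condition (5) imposes nothing, and the convergence is global.

### 2.1 One Step of the Method

Multiply the norm of $\mathbb R^n$, and with it $\rho$, by $L/\mu$, and multiply the norm of $\mathbb R^m$ by $L/\mu^2$. Induced matrix norms are then divided by $\mu$, and each dual norm is divided by the factor of its space. The iterates do not change, and (2)–(7) turn into the same formulas with $L=\mu=1$. We therefore take $L=\mu=1$ in all proofs.

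For $t\ge0$ define

$$\sigma(t)=\min\{1,t\},\qquad \varphi(t)=t-\sigma(t)+\frac{\sigma(t)^2}{2}=\begin{cases}t^2/2,& t\le1,\\ t-1/2,& t\ge1.\end{cases}$$

Both functions are non-decreasing; $\varphi$ is the loss function of [Huber, 1964].

**Lemma.** *Assume* (2), (3) *with $L=\mu=1$. If $\|P(x_k)\|\le t$ and $B(x_k,\sigma(t))\subset B_\rho$, then $x_{k+1}$ is defined, and*

$$\|x_{k+1}-x_k\|\le\sigma(t),\qquad \|P(x_{k+1})\|\le\varphi(t).$$

**Proof.** Write $A=P'(x_k)$, $b=P(x_k)$ and $u=\|b\|$. The compact convex set $\{Az:\|z\|\le u\}$ contains $b$. Otherwise, by separation and (3), some $h$ would satisfy

$$h^Tb>u\|A^Th\|_*\ge\|b\|\,\|h\|_*,$$

which is impossible. Hence $z_k$ exists and $\|z_k\|\le u$.

Since $\gamma_ku=\sigma(u)$, the step $v=-\gamma_kz_k$ satisfies $\|v\|\le\sigma(u)\le\sigma(t)$. So the segment $[x_k,x_{k+1}]$ lies in $B_\rho$, and

$$P(x_{k+1})=(1-\gamma_k)b+\int_0^1\big(P'(x_k+\tau v)-A\big)v\,d\tau.$$

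By (2), the norm of the right-hand side is at most $u-\sigma(u)+\sigma(u)^2/2=\varphi(u)\le\varphi(t)$. ∎

### 2.2 Proof of the Theorem

Define

$$t_0=\|P(x_0)\|,\qquad t_{k+1}=\varphi(t_k),\qquad r_k=\sum_{i\ge k}\sigma(t_i).$$

*The numbers.* By its definition, $K=k_{\max}$ is the least integer $k\ge0$ with $t_0-k/2\le1$. Thus $t_k$ drops by $1/2$ at each of the first $K$ steps, and afterwards $t_k/2$ is squared at each step. With $\delta=t_K/2\le1/2$, this gives

$$\begin{aligned} t_k&=t_0-k/2, &\qquad r_k&=K-k+2H_0(\delta), &\qquad& k\le K,\\ t_k&=2\delta^{(2^{k-K})}, & r_k&=2H_{k-K}(\delta), && k\ge K.\end{aligned} \tag{8}$$

In particular, $t_k\to0$ and $r_k\to0$.

Condition (5) implies $r_0\le\rho$. Indeed, its first line gives $t_0\le2\Delta(\rho/2)\le1$, so $K=0$ and $r_0=2H_0(t_0/2)\le\rho$. Its second line gives $K\le\lfloor\rho-2c\rfloor$ by minimality of $K$, so $r_0\le K+2c\le\rho$.

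*The induction.* We claim that, for every $k$,

$$\|P(x_k)\|\le t_k,\qquad B(x_k,r_k)\subset B_\rho.$$

This holds for $k=0$. If it holds for $k$, the Lemma applies with $t=t_k$, because $\sigma(t_k)=r_k-r_{k+1}\le r_k$. It yields $\|P(x_{k+1})\|\le t_{k+1}$ and $\|x_{k+1}-x_k\|\le r_k-r_{k+1}$. Hence

$$B(x_{k+1},r_{k+1})\subset B(x_k,r_k),$$

which proves the claim.

These nested compact balls have a common point $x_*\in B_\rho$. So $\|x_k-x_*\|\le r_k\to0$, and $P(x_*)=0$ by continuity. Using $\delta\le1/2$ in (8) gives (6) and (7). Finally, for $k\ge K$ we have $\|P(x_k)\|\le t_k\le1$, so $\gamma_k=1$. ∎

### 2.3 Convergence Radius

The proof of the Theorem is complete, and the rest of the note concerns a by-product. Condition (5) was used only to obtain $r_0\le\rho$, and this inequality can be solved exactly.

**Corollary 1.** *Assume* (2), (3) *with $\rho<\infty$, and put $j=\max\{0,\lceil L\rho/\mu-2c\rceil\}$. All conclusions of the Theorem hold under the condition*

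$$\|P(x_0)\|\le\frac{\mu^2}{L}\left(\frac j2+2\Delta\Big(\frac{L\rho}{2\mu}-\frac j2\Big)\right), \tag{9}$$

*which is implied by* (5).

**Proof.** It suffices to show that (9) is equivalent to $r_0\le\rho$. Each $t_k$ is strictly increasing in $t_0$, the function $\sigma$ is non-decreasing, and $\sigma(t_k)=t_k$ for large $k$. So $r_0$ is strictly increasing in $t_0$. It remains to check that $r_0=\rho$ when

$$t_0=j/2+2\eta,\qquad \eta=\Delta\big((\rho-j)/2\big).$$

We have $\eta\le1/2$, since $\rho-j\le2c$. If $j\ge1$, then also $\eta>1/4$, since $\rho-j>2c-1=2H_0(1/4)$. Hence $K=j$ and $\delta=\eta$, and (8) gives $r_0=j+2H_0(\eta)=\rho$. ∎

For example, let $L=\mu=1$ and let $\rho$ approach $2c+1$ from below. The radius in (5) stays equal to $1$, while the radius in (9) tends to $3/2$.

### 2.4 Sharpness

The majorant is itself a run of the method on one quadratic equation. The construction uses the observation of [Polyak & Tremba, 2017b] that, for one equation and the $\ell_1$ norm, the method moves along coordinates. Spending one new coordinate per step is a standard device in lower complexity bounds, used for instance in [Yudin & Gasnikov, 2026].

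**Proposition 1.** *Let $t_0>0$ and $N\ge1$, and define $t_k,r_k$ from $t_0$ as in Section 2.2. Equip $\mathbb R^{N+1}$, with coordinates $\xi_0,\dots,\xi_N$, with the $\ell_1$ norm. The function*

$$P(x)=t_0-\xi_N-\sum_{i<N}\Big(\xi_i-\frac{\xi_i^2}{2}\Big)$$

*satisfies* (2), (3) *everywhere with $L=\mu=1$. From $x_0=0$, method* (4) *has a run with*

$$P(x_k)=t_k,\qquad \|x_k-x_0\|=r_0-r_k,\qquad 0\le k\le N.$$

**Proof.** The derivative is $(\xi_0-1,\dots,\xi_{N-1}-1,-1)$, and its induced norm is the $\ell_\infty$ norm. This gives (2) and (3).

Let $e_i$ be the coordinate vectors, and put $x_k=\sum_{i<k}\sigma(t_i)e_i$. Then $\|x_k\|=r_0-r_k$. Also $P(x_k)=t_k$, because $\sigma(t_i)-\sigma(t_i)^2/2=t_i-t_{i+1}$.

For $k<N$, all entries of $P'(x_k)$ lie in $[-1,0]$, and the entry with index $k$ equals $-1$. Hence $z_k=-t_ke_k$ is a minimal-norm solution of $P'(x_k)z=t_k$. With this choice $x_k-\gamma_kz_k=x_k+\sigma(t_k)e_k=x_{k+1}$. ∎

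If (9) fails, then $r_0>\rho$, and for large $N$ this run leaves $B_\rho$ before reaching a solution. Rescaling the norms gives the same example for any $L,\mu>0$. Thus no larger bound on $\|P(x_0)\|$ in terms of $L,\mu,\rho$ alone keeps every run inside $B_\rho$. We make no such claim for a fixed dimension or for Euclidean norms.

## 3 Conclusions

Under assumptions (2) and (3), the Polyak-Tremba theorem follows from a monotone one-step estimate and one induction on nested balls. There is no need to locate the moment at which the method stops damping. The same proof works under the weaker condition (9). Over all dimensions, norms and choices of the minimal-norm direction, this condition is exact for keeping the iterates in $B_\rho$.
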